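# Mixing Times of Bernoulli Autoregressive Random Walks and Their Nonlinear Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Bernoulli autoregressive* (BAR) *random walk* updates one uniformly chosen node of a signed directed network per step, using a rule that is affine in the states of the node's parents. On $p$ nodes it mixes in $O(p\log p)$ steps, an order that has been attributed to coupon collecting. We show that this order is forced instead by linearity. Every BAR random walk, with any signs and degrees, needs $(1-o(1))\,p\log p/(2\kappa)$ steps, where $1-\kappa$ is the average signed self-loop weight, and this constant is attained. In contrast, for every $\alpha\in(0,1)$ we construct a time-homogeneous walk with nonlinear rules in which each update is a fair coin toss with probability $1-\alpha$, and which mixes in $O(p)$ steps. At that time a constant fraction of the nodes has never been selected. Finally, we consider bounded-degree networks with time-dependent rules that preserve the uniform distribution. For $\alpha\in(1/3,1)$, their optimal mixing time is $\Theta(\log\log p)$ updates per node.

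## 1. Introduction

Opinions in a social network, infections in a population and activity levels in a regulatory network are often modeled by binary variables that change one at a time. Influence in such systems is directed and may be inhibitory, so the resulting Markov chains are rarely reversible. Their mixing time measures how long the initial state remains visible in the data.

Katselis, Beck and Srikant [12] introduced the BAR model for these systems. They proved that its single-site version, the BAR random walk, mixes in $O(p\log p)$ steps when the coefficient matrix is column-substochastic. They also remarked that this order is tight, because $p\log p$ steps are needed to visit every node [12, Section 9]. That argument bounds the time at which a particular coupling succeeds, and does not bound the mixing time. We ask how far the upper bound can be improved, both within the BAR model and when its affine rules are replaced by others.

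### 1.1 Main Results

We prove a lower bound with a sharp leading constant for all BAR random walks. In particular, a network without self-loops needs $(\frac12-o(1))p\log p$ steps, as independent fair coins do. We then show that this bound fails under arbitrarily weak nonlinear interactions: in-degree $d$ permits mixing in $O(p\log p/\log d)$ steps, which is $O(p)$ for $d=p$. If the rules may vary periodically in time, bounded degree already permits mixing after $O(p\log\log p)$ updates. We prove a matching lower bound for this last setting.

### 1.2 Other Related Work

The closest work is that of Hayes and Sinclair [10]. They proved an $\Omega(p\log p)$ lower bound for *reversible* single-site dynamics of bounded degree. They also gave examples of degree $d$ that mix in $O(p\log p/\log d)$ steps, which rely on hard constraints that forbid configurations. In our examples every flip probability may be arbitrarily close to $1/2$. We know of no earlier example with this property that mixes in $o(p\log p)$ steps. Ding and Peres [6] proved the lower bound $(\frac12-o(1))p\log p$ for the ferromagnetic Ising model on any graph, using reversibility and monotonicity. A general BAR random walk has neither property.

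BAR random walks with positive edges are noisy voter models, whose mixing times are known under conditions on the underlying walk or graph [3, 4]. The shift-register chain of Levin and Tankala [13] mixes in linear time, but it moves all coordinates at each step.

We borrow several techniques. The BAR lower bound is a variant of Wilson's method [18], with a determinant in place of an eigenvector. The linear-time construction uses ideas from wiretap coding and privacy amplification [2, 19]. The bounded-degree construction uses unique-neighbor expanders [17] and the trail counting of block cipher design [5]. Spreading Fourier modes so that noise damps them faster is a known mechanism for noisy quantum circuits [15] and for advection–diffusion [16], where a double exponential limit on decay is also known [14]. Our matching lower bound uses exponentially weighted norms as in [9].

### 1.3 Organization

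Section 2 gives an informal overview and Section 3 defines the walks. The results are stated in Section 4 and proved in Sections 5–8. Section 9 concludes. Two auxiliary lemmas are proved in the appendices.

## 2. Main Contributions: A Conceptual Overview

**Theorem 1** (Affine rules, informal). *No choice of signed directed edges between distinct nodes makes a BAR random walk mix faster, to leading order, than independent fair coins.*

**Theorem 2** (Nonlinear rules, informal). *If nodes may control the signs of edges between other nodes, a single-site walk can mix in $O(p)$ steps.*

Both statements can be seen in a BAR network with two nodes, where $u$ copies $v$ and $v$ copies the negation of $u$. The mean state of this pair rotates as it decays. After a quarter turn, the mean of $u$ no longer depends on the initial state of $u$. The histories in which $u$ was never updated are cancelled by those in which its state came back negated.

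The information has only moved to $v$, and a determinant shows that affine rules can never do more than move it in this way. Suppose, however, that a random *key* stored in other nodes sets the direction of rotation. After a quarter turn, the two directions give opposite means. Once the key is forgotten, both means are exactly zero. Since the key can be spread over many nodes, it can be forgotten long before all of them are updated.

## 3. Single-Site Random Walks on the Hypercube

We encode states as $x\in\{-1,1\}^p$. A *rule* for node $i$ is a function $g_i:\{-1,1\}^p\to[-1,1]$. Updating node $i$ replaces $x_i$ by a random sign with mean $g_i(x)$. A *single-site walk* updates one uniformly chosen node per step.

The walk has *in-degree at most $d$* if each $g_i$ depends on at most $d$ coordinates. It has *strength $\alpha$* if $|g_i|\le\alpha$ for all $i$. In that case each update can be realized as a fair coin toss with probability $1-\alpha$.

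In this encoding, the BAR random walk of [12] has the rules
$$
g_i(x)=\sum_{j}\hat a_{ij}x_j+b_i(2\rho_w-1),\qquad \sum_j|\hat a_{ij}|+b_i=1 .
$$
Here $\hat A=[\hat a_{ij}]$ is the signed coefficient matrix, $b_i>0$ is the noise weight and $\rho_w\in(0,1)$ is the noise parameter.

Let $\chi_S=\prod_{i\in S}x_i$. Define the linear operator $\partial_i$ by $\partial_i\chi_S=\chi_{S\setminus\{i\}}$ if $i\in S$ and $\partial_i\chi_S=0$ otherwise. The transition operator of the walk is $P=I+L/p$, where
$$
L=\sum_{i=1}^p(g_i-x_i)\,\partial_i. \tag{1}
$$
In continuous time, each node is updated at rate one and $L$ is the generator.

The mixing time $t_{mix}$ is the first time at which the total variation distance to stationarity is at most $1/4$ from every initial state. For a Markov kernel $K$, let $\vartheta(K)$ be the largest total variation distance between two of its rows. This coefficient is submultiplicative. Moreover, $t_{mix}\le n$ if $\vartheta(P^n)\le1/4$, and $t_{mix}>n$ if $\vartheta(P^n)>1/2$.

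A *schedule* is a continuous-time walk whose rules are piecewise constant functions of time. It is *balanced* if the uniform distribution is stationary for each of its generators, and its mixing time then refers to that distribution. It has *degree at most $d$* if there are fixed sets $\Lambda_i\ni i$ of size at most $d$ such that $g_i$ depends only on $\Lambda_i$ at all times, and each node lies in at most $d$ of these sets.

We say that $S$ *cuts* a pair of nodes if it contains exactly one of them.

**Lemma 1.** *Let two nodes run for time $s$ with rules $g_u=\omega(t)x_v$ and $g_v=-\omega(t)x_u$, and put $\zeta=x_u+\mathrm{i}x_v$. The transition operator maps*
$$
\zeta\mapsto \exp\Big(-s-\mathrm i\int_0^s\omega(t)\,dt\Big)\zeta,\qquad x_ux_v\mapsto e^{-2s}x_ux_v .
$$

*Proof.* By (1), $L\zeta=-(1+\mathrm i\omega)\zeta$ and $L(x_ux_v)=-2x_ux_v$. ∎

## 4. Main Results

### 4.1 Mixing Time Bounds for a General BAR Random Walk

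**Theorem 3.** *Consider a BAR random walk with $p\ge4$ and $\sum_j|\hat a_{ij}|\le\alpha<1$ for all $i$. Let $\kappa=1-\operatorname{tr}(\hat A)/p$. For a constant $C$ depending only on $\alpha$,*
$$
\frac{p}{2\kappa}\big(\log p-\log\log p-C\big)\le t_{mix}\le\Big\lceil\frac{p\log(4p)}{1-\alpha}\Big\rceil .
$$
*If $\hat A=(1-\kappa)I$ and $\rho_w=1/2$, then $t_{mix}\le\frac p{2\kappa}(\log p+C)$.*

**Remark:** Since $\kappa\le1+\alpha$, the best possible leading constant is exactly $1/(2(1+\alpha))$. The general upper bound is a standard row-sum argument (see [8]). We include it because it removes the column-substochasticity assumption of [12].

### 4.2 Nonlinear Walks That Mix in Linear Time

**Theorem 4.** *For every $\alpha\in(0,1)$ there is a constant $C$ with the following property. For all $2\le d\le p$, some time-homogeneous single-site walk of strength $\alpha$ and in-degree at most $d$ satisfies*
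$$
t_{mix}\le C\,\frac{p\log p}{\log d}.
$$

**Interpretation:** For $d=p$ the walk mixes within $Cp$ steps, when a fraction of about $e^{-C}$ of the nodes has never been selected. This order is optimal, because walks started at $x$ and $-x$ have disjoint supports after fewer than $p/2$ steps.

### 4.3 Optimal Schedules of Bounded Degree

The next two results are in continuous time, so time counts updates per node.

**Theorem 5.** *There is an absolute constant $d$ such that, for every $\alpha\in(1/3,1)$ and all large $p$, some balanced periodic schedule of strength $\alpha$ and degree at most $d$ mixes in time at most $C\log\log p$. The period and $C$ depend only on $\alpha$.*

**Theorem 6.** *For every $\alpha<1$ and $d$ there is $c>0$ such that, for all large $p$, every balanced schedule of strength $\alpha$ and degree at most $d$ has mixing time at least $c\log\log p$.*

## 5. Proof of Theorem 3

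### Choice of Statistic

Let $M=I+(\hat A-I)/p$, so that $E[X_{k+1}\mid X_k]$ equals $MX_k$ plus a constant vector. Fix $n\ge1$, put $t=n/p$, and define
$$
Q=\frac1p\sum_{k=0}^{n-1}M^k(M^k)^T,\qquad R=(M^n)^TQ^{-1}M^n .
$$
Both matrices are positive definite, since $Q\succeq I/p$ and $M$ is invertible.

One step changes one uniformly chosen coordinate by at most $2$. Hence $\operatorname{Var}(w^TX_k\mid X_{k-1})\le4\|w\|_2^2/p$ for every $w$. Also, $E[v^TX_n\mid X_k]$ equals $v^TM^{n-k}X_k$ plus a constant. Summing the variances of the martingale increments gives
$$
\operatorname{Var}(v^TX_n)\le4v^TQv \tag{2}
$$
for every deterministic initial state.

The average of $x^TRx$ over the hypercube is $\operatorname{tr}R$. Choose $x$ with $s:=x^TRx\ge\operatorname{tr}R$, and set $v=Q^{-1}M^nx$. The means of $v^TX_n$ from the initial states $x$ and $-x$ differ by $2s$. By (2), both variances are at most $4s$. Chebyshev's inequality yields
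$$
\vartheta(P^n)\ge1-8/s. \tag{3}
$$

### Proof of the Lower Bound

Every row of $M^k$ has $\ell_1$ norm at most one, so $\operatorname{tr}Q\le n$. The inequality of arithmetic and geometric means gives $(\det Q)^{1/p}\le t$, and then
$$
s\ge\operatorname{tr}R\ge p(\det R)^{1/p}\ge\frac pt\,|\det M|^{2t}.
$$
The eigenvalues $\lambda_j$ of $\hat A$ lie in the unit disk. Using $|1+z|\ge1+\operatorname{Re}z$ and $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we obtain
$$
\log|\det M|=\sum_j\log\Big|1+\frac{\lambda_j-1}p\Big|\ge-\kappa-\frac4p .
$$
Suppose that $2\kappa t\le\log p-\log\log p-C$. Then $t\le\log p/(2(1-\alpha))$, and therefore
$$
s\ge\frac pt\,e^{-2\kappa t-8t/p}\ge2(1-\alpha)\,e^{C-2/(1-\alpha)} .
$$
For large $C$ this exceeds $16$, and (3) gives $t_{mix}>n$.

### Proof of the Upper Bounds

Update the same node in two copies of the walk, using a common uniform random variable. Let $u_k$ be the largest probability, over all nodes, of a disagreement at that node after $k$ steps. Then $u_{k+1}\le(1-1/p)u_k+\alpha u_k/p$. Consequently $\vartheta(P^n)\le pe^{-(1-\alpha)n/p}$.

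If $\hat A=(1-\kappa)I$ and $\rho_w=1/2$, then $P\chi_S=(1-\kappa|S|/p)\chi_S$. By the usual Fourier bound [7], four times the squared distance to uniformity is at most
$$
\sum_{k\ge1}\binom pk\Big(1-\frac{\kappa k}p\Big)^{2n}\le\exp\big(pe^{-2\kappa n/p}\big)-1+2^p\alpha^{2n}.
$$
This proves the last assertion. ∎

## 6. Proof of Theorem 4

We first build a sequence of phases that erases the initial state of a block of $O(m)$ nodes, provided that the phase durations are suitable. A few nodes that toss fair coins will then select the phase. We work in continuous time until Section 6.5. All constants depend only on $\alpha$, and $m$ is sufficiently large.

**Lemma 2.** *Consider a continuous-time walk on $m$ nodes. Suppose that $LF\le a-F$ for a constant $a$, and that one flip changes $F$ by at most $4/m$. Let $T\ge1$, $\eta\in(0,1)$ and $c_T=1/(64Te^{2T})$. With probability at least $1-e^{-c_T\eta^2m}$,*
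$$
F(X_t)\le a+e^{-t}(F(X_0)-a)+\eta\quad\text{for all }t\le T .
$$

*Proof.* Appendix A. ∎

### 6.1 The Basic Routine

Fix the following quantities in order.

1. Let $\tau=\pi/(2\alpha)$, $T_0=\tau+\log(40/\alpha)$ and $T=2T_0+2$.
2. Choose $r\in(0,1/200]$ with $r\log4\le c_T\alpha^2/200$.
3. Choose $T_1>0$ so that $\varepsilon=e^{-T_1}$ satisfies $(1+\varepsilon)^2/(1-\varepsilon)\le2^{r/4}$.
4. Let $k=\lfloor rm\rfloor$ and $\ell=\lfloor k/4\rfloor$.

View $\{-1,1\}^m$ as a group under coordinatewise multiplication. Let $\mathcal C$ be a subgroup of size $2^k$ with $|\langle c,c'\rangle|\le m/10$ for distinct $c,c'\in\mathcal C$. Such a subgroup exists: by Hoeffding's inequality, $k$ random generators fail with probability at most $2^{k+1}e^{-m/200}<1$.

Let $\operatorname{Dec}(x)$ be a maximizer of $\langle c,x\rangle$ over $c\in\mathcal C$. By choosing it on one representative of each coset and extending, we ensure that
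$$
\operatorname{Dec}(cx)=c\operatorname{Dec}(x)\quad\text{for all }c\in\mathcal C. \tag{4}
$$
A map $h:\mathcal C\to\{-1,1\}^\ell$ will be chosen in Lemma 5.

The routine acts on three disjoint sets: a *memory* $V$ of $m$ nodes, a *clock* $W$ of $m$ nodes, and a *target* $U$ of $2\ell$ nodes divided into $\ell$ pairs. It has four phases, with the rules below. All other nodes use the rule $0$.

| Phase | Duration in | Rule on $V$ | Rule on $W$ | Rule on $U$ |
|---|---|---|---|---|
| 1 | $[T_1,T_1+1]$ | $0$ | $0$ | $0$ |
| 2 | $[T_0,T_0+1]$ | $\alpha\operatorname{Dec}(x_V)$ | $-\alpha$ | $0$ |
| 3 | $[T_0,T_0+1]$ | $\alpha\operatorname{Dec}(x_V)$ | $\alpha$ | (5) |
| 4 | $[T_1,T_1+1]$ | $0$ | $0$ | $0$ |

Let $\bar x_W$ be the average state of the clock nodes. In phase 3, the $e$th pair $(u,v)$ uses
$$
g_u=\omega_ex_v,\quad g_v=-\omega_ex_u,\quad
\omega_e=\alpha\,h(\operatorname{Dec}(x_V))_e\;\mathbb I\{0\le\bar x_W\le\alpha(1-e^{-\tau})\}. \tag{5}
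$$
For fixed durations, the memory and the clock are independent autonomous chains.

### 6.2 Key Results for the Clock and the Memory

The next two lemmas hold for every initial state and all durations in the table.

**Lemma 3.** *Let $\tau'$ be the total time in phase 3 during which the indicator in (5) equals one. With probability $1-O(1/m)$, we have $|\cos(\alpha\tau')|\le m^{-1/4}$.*

*Proof.* Apply Lemma 2 to $\pm\bar x_W$ with $\eta=m^{-1/3}$. With the stated probability, the value $z$ of $\bar x_W$ after phase 2 is negative, and throughout phase 3 the average stays within $m^{-1/3}$ of
$$
\varphi(t)=\alpha-(\alpha-z)e^{-t}.
$$
This function reaches $0$ at a time $t_1\le\log(2/\alpha)$. It reaches $\alpha(1-e^{-\tau})$ at time $t_1+\tau\le T_0$. Its derivative is at least $\alpha e^{-T_0-1}$ during the phase. Hence $|\tau'-\tau|=O(m^{-1/3})$, and $\cos(\alpha\tau)=0$. ∎

**Lemma 4.** *With probability $1-O(1/m)$, the value of $\operatorname{Dec}(X_V)$ is constant during phase 3.*

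*Proof.* Put $q_c=\langle c,x_V\rangle/m$ and $q_*=\max_cq_c$. In phases 2 and 3,
$$
Lq_c=\alpha\langle c,\operatorname{Dec}(x_V)\rangle/m-q_c .
$$
At any given state, take $c=\operatorname{Dec}(x_V)$. Then $q_*\ge q_c$ everywhere, with equality at that state. It follows that $Lq_*\ge\alpha-q_*$. For any distinct $c,c'$ we also have $L(q_c+q_{c'})\le1.1\alpha-(q_c+q_{c'})$.

Apply Lemma 2 over these two phases, with $\eta=\alpha/10$, to $-q_*$ and to all the sums $q_c+q_{c'}$. By the choice of $r$, the total failure probability is exponentially small in $m$. Since $2e^{-T_0}\le\alpha/20$, throughout phase 3 we obtain
$$
q_*\ge0.85\alpha,\qquad q_c+q_{c'}\le1.25\alpha\quad(c\ne c').
$$
Thus the largest $q_c$ exceeds all the others by at least $0.45\alpha$. A flip changes each $q_c$ by only $2/m$, so the maximizer cannot change. ∎

Let $c^*$ be the value of $\operatorname{Dec}(X_V)$ at the start of phase 3. We now show that the memory forgets the key $h(c^*)$.

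**Lemma 5.** *There are a map $h$ and a set $\mathcal D$ of duration vectors allowed by the table, of Lebesgue measure at least $1/2$, with the following property. For durations in $\mathcal D$, conditionally on any initial and final memory states, $h(c^*)$ is within $1/m$ of uniform in total variation.*

*Proof.* Fix the durations, the initial memory state $x$ and the final memory state $z$. In phases 1 and 4, every transition probability of the memory lies between $2^{-m}(1-\varepsilon)^m$ and $2^{-m}(1+\varepsilon)^m$. If phase 2 started from the uniform distribution, then (4) would make $c^*$ uniform on $\mathcal C$. Therefore
$$
\Pr(c^*=c\mid x,z)\le\frac{(1+\varepsilon)^m2^{-k}\cdot2^{-m}(1+\varepsilon)^m}{2^{-m}(1-\varepsilon)^m}\le2^{-k/2}.
$$
Call this conditional distribution $\mu$, and choose the values of $h$ independently and uniformly. For $E\subseteq\{-1,1\}^\ell$, Hoeffding's inequality gives
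$$
\Pr_h\big(\mu(h^{-1}E)>|E|2^{-\ell}+1/m\big)\le\exp\big(-2\cdot2^{k/2}/m^2\big).
$$
There are at most $2^{2^{k/4}}4^m$ choices of $(E,x,z)$. Hence, for each duration vector, $h$ has the required property with probability at least $1/2$. The allowed duration vectors form a unit cube, so Fubini's theorem supplies $h$ and $\mathcal D$. ∎

### 6.3 Erasing a Block

A *block* consists of three disjoint parts $G_1,G_2,G_3$, each having between $m$ and $2m$ nodes.

**Lemma 6.** *There is a program, consisting of a constant number of routines, whose kernel $K$ on a block satisfies $\vartheta(K)=O(1/m)$ whenever every routine has its durations in $\mathcal D$.*

*Proof.* Call two kernels *close* if corresponding rows are within $O(1/m)$ in total variation. Closeness is preserved under a bounded number of compositions.

*One routine.* Condition on the memory and clock paths. The target pairs then evolve independently as in Lemma 1. By Lemma 4, replacing the key in (5) by the constant vector $h(c^*)$ gives a close kernel. By Lemma 5, so does replacing $h(c^*)$ by a fresh uniform vector, independent of the final memory state.

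Now average over this vector. In the resulting kernel, the memory evolves independently of all other nodes. Given the clock path, the kernel on the target acts by
$$
\chi_S\mapsto e^{-s|S|}\cos(\alpha\tau')^{N(S)}\chi_S,\qquad S\subseteq U, \tag{6}
$$
where $s\ge1$ is the total duration and $N(S)$ is the number of pairs cut by $S$.

*Sixteen routines.* Arrange $U$ in a cycle, and run the routine eight times with each of its two perfect matchings. Suppose that all sixteen clock paths satisfy Lemma 3. The composition of the maps (6) then multiplies $\chi_S$ by a number of modulus at most $e^{-|S|}m^{-2|\partial S|}$, where $\partial S$ is the edge boundary of $S$ in the cycle.

At most $2m^j$ sets have $|\partial S|=j$, and the only nonempty set with empty boundary is $U$. The moduli for $S\neq\emptyset$ therefore sum to $O(1/m)$. By Fourier inversion, the target ends within $O(1/m)$ of uniform. Thus the sixteen routines are close to a product kernel that

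- resamples $U$ uniformly,
- applies one kernel to $V$ and another to $W$, and
- updates every remaining node independently by fair coins.

*The program.* Cover each $G_j$ by $\lceil5/r\rceil$ possibly overlapping sets $U$ of size $2\ell$. For $j=1,2,3$ in turn, run the sixteen routines on each of these sets, with $V\subseteq G_{j+1}$ and $W\subseteq G_{j+2}$ (indices modulo $3$).

The approximating kernels are all products over the three parts. Those with targets in $G_j$ compose to a uniform resampling of $G_j$. Hence the full composition is a product of three kernels, each of which has identical rows. The kernel $K$ is close to this product. ∎

### 6.4 Removing the Dependence on Time

Let $H$ be the number of phases in the program. If $d$ is below a large constant, the rules $g_i=0$ prove the theorem. Otherwise, put $m=\lfloor(d-H)/6\rfloor$. Reserve $H$ *controller* nodes with rule $0$, and partition the others into $\lfloor(p-H)/(3m)\rfloor$ blocks.

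For $1\le j\le H$, let $y^j$ be the controller state in which exactly the first $j$ coordinates equal $1$. While the controller is at $y^j$, every block uses the rules of phase $j$ of the program. In all other controller states, every block uses the rule $0$. This is a time-homogeneous walk of strength $\alpha$ and in-degree at most $6m+H\le d$.

Divide time into windows of a sufficiently large constant length. Call a window *successful* if, inside it, the controller passes consecutively through $y^1,\dots,y^H$ with every group of four durations in $\mathcal D$. The controller has exponential holding times of rate $H/2$ and jumps to a uniform neighbor. Since $\mathcal D$ has measure at least $1/2$ within a fixed cube, each window is successful with probability bounded below, whatever the past.

Given a controller path with $N$ successful windows, the blocks evolve independently. By Lemma 6, their joint kernel has $\vartheta\le p\,m^{-N/2}$.

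Now consider two initial states. Their controllers can be coupled to agree from a constant time onward, with probability $0.99$. Within a further time $O(\log p/\log m)$, the common controller has at least $2\log(100p)/\log m$ successful windows, with probability $0.99$. Hence
$$
\vartheta(e^{tL})\le1/8\quad\text{for some integer }t=O(\log p/\log d).
$$

### 6.5 Passing to Discrete Time

Write $P=\lambda I+(1-\lambda)P'$, where $\lambda=(1-\alpha)/2$ and $P'$ is a Markov kernel. Corresponding rows of $P^j$ and $P^{j+1}$ are at most as far apart as the distributions $\operatorname{Bin}(j,1-\lambda)$ and $\operatorname{Bin}(j+1,1-\lambda)$. That distance is $O(j^{-1/2})$.

We have $e^{tL}=E[P^J]$, where $J$ is Poisson with mean $pt$. Thus corresponding rows of $P^ne^{tL}$ and $P^{n+pt}$ are within
$$
O\big(E|J-pt|/\sqrt n\big)=O\big(\sqrt{pt/n}\big).
$$
Taking $n$ to be a large constant multiple of $pt$ makes this at most $1/16$. Then $\vartheta(P^{n+pt})\le1/4$. ∎

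## 7. Proof of Theorem 5

Fair coin updates for time $T$ multiply $\chi_S$ by $e^{-T|S|}$. We will force every nonconstant character to pass through large sets. For a given operator, write $S\to S'$ if $\chi_{S'}$ has a nonzero coefficient in the image of $\chi_S$.

### 7.1 A Gate on Three Nodes

A *gate* on a pair $\{u,v\}$ with key node $k$ uses the rules
$$
g_u=\alpha x_kx_v,\qquad g_v=-\alpha x_kx_u,\qquad g_k=\alpha x_k .
$$

**Lemma 7.** *The gate preserves the uniform distribution. If $\alpha>1/3$, there is a duration $t_0$ for which every transition $S\to S'$ of $e^{t_0L}$ satisfies the following.*

1. *If $S$ does not cut $\{u,v\}$, then $S'=S$.*
2. *If $S$ cuts $\{u,v\}$, then so does $S'$, and $k\in S\cup S'$.*

*Proof.* Put $\gamma=1-\alpha$ and $\zeta=x_u+\mathrm ix_v$. By (1), the functions $x_k$, $x_ux_v$ and $x_ux_vx_k$ are eigenfunctions of $L$, and
$$
L\zeta=-\zeta-\mathrm i\alpha\,\zeta x_k,\qquad L(\zeta x_k)=-(1+\gamma)\zeta x_k-\mathrm i\alpha\,\zeta .
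$$
Every $L\chi_S$ has mean zero, which proves stationarity. The span of the four characters that cut the pair is invariant.

Write $e^{tL}\zeta=e^{-t}(\phi(t)\zeta+\psi(t)\zeta x_k)$. Then $\phi''+\gamma\phi'+\alpha^2\phi=0$, with $\phi(0)=1$ and $\phi'(0)=0$. Since $\gamma<2\alpha$, the function $\phi$ oscillates and has a zero $t_0>0$. At that time, the images of $x_u$ and $x_v$ involve only characters containing $k$. ∎

### 7.2 The Schedule

We use two expanders. First, there are absolute constants $\Delta$ and $\varepsilon_0>0$ such that every large vertex set $A$ carries a graph of maximum degree at most $\Delta$ with $|\partial S|\ge\varepsilon_0|S|$ whenever $|S|\le|A|/2$ [1, 11]. Second, we need the following standard fact.

**Lemma 8.** *For positive integers $\Delta,K$ there are $D$ and $\delta>0$ with the following property. For all large $m$ and every set $\mathcal E$ of size at most $\Delta m$, there is a bipartite graph of maximum degree at most $D$ between $\mathcal E$ and a set of $m$ keys such that, for each $F\subseteq\mathcal E$ with $|F|\le\delta m$, at least $K|F|$ keys have exactly one neighbor in $F$.*

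*Proof.* Appendix B. ∎

Split the nodes into halves of sizes $m=\lfloor p/2\rfloor$ and $p-m$. A *stage* has a target half $A$ and a key half $A'$. Place the first expander on $A$, with edge set $\mathcal E$. Join $\mathcal E$ to $m$ nodes of $A'$ by Lemma 8, with $K=\lceil8\Delta/\varepsilon_0\rceil$.

Partition $\mathcal E$ into $\Delta+1$ matchings. For each matching in turn, partition the links $(e,k)$ leaving its edges into $D$ matchings of the bipartite graph. Each of these defines a *layer* of disjoint gates, which is run for time $t_0$ while idle nodes use the rule $0$. The stage consists of these $(\Delta+1)D$ layers.

The schedule runs stages in which the two halves alternate roles. Before each stage, all nodes use the rule $0$ for a constant time $T$, chosen below. The schedule is periodic and balanced, has strength $\alpha$, and has degree bounded by an absolute constant.

**Lemma 9.** *There is an absolute constant $\delta'\in(0,1)$ such that, if $S\to S'$ under a stage and $w=|S\cap A|$, then $|S'\cap A|=w$ and*
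$$
|S\cap A'|+|S'\cap A'|\ge4w\quad\text{whenever }w\le\delta'p .
$$

*Proof.* Choose a sequence of layer transitions leading from $S$ to $S'$. By Lemma 7, every set in it has $w$ elements in $A$. Whether an edge $e\in\mathcal E$ is cut does not change during the layers of its own matching. Let $F$ be the set of edges that are cut during those layers. Then $|F|\le(\Delta+1)w$.

The membership of a node of $A$ can change only if the node lies on an edge of $F$. Hence every edge of $\partial(S\cap A)$ belongs to $F$ or shares an endpoint with an edge of $F$. For small $\delta'$ and $w\le\delta'p$, it follows that
$$
\varepsilon_0w/(2\Delta)\le|F|\le\delta m .
$$
At least $K|F|\ge4w$ keys therefore have exactly one neighbor in $F$. The membership of such a key can change at only one gate, and the key is present immediately before or after that gate. Thus it lies in $S\cup S'$. ∎

### 7.3 Proof of the Mixing Time Bound

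Run $2n$ stages and the $2n+1$ fair coin intervals around them. Stages are Markov operators, so their coefficients in the character basis have modulus at most one. Fourier inversion bounds the distance to uniformity, from any initial state, by
$$
\sum_{S_0\to S_1\to\cdots\to S_{2n}}\exp\Big(-T\sum_{j=0}^{2n}|S_j|\Big). \tag{7}
$$
The sum runs over paths of nonempty sets through the stages, taken in reverse chronological order.

Fix a path. Let $w_j$ be the number of elements in the target half during the $j$th transition. Because the halves alternate, we can define $w_0$ and $w_{2n+1}$ so that $|S_j|=w_j+w_{j+1}$ for every $j$. By Lemma 9, if $1\le j\le2n$ and $w_j\le\delta'p$, then one of $w_{j-1},w_{j+1}$ is at least $2w_j$. Starting from the larger of $w_n,w_{n+1}$ and applying this up to $n$ times gives
$$
\max_j|S_j|\ge\min\{2^{n-1}|S_n|,\ \delta'p\}. \tag{8}
$$

Under one layer, a set $S$ has at most $8^{|S|}$ successors and at most $8^{|S|}$ predecessors, each of size at most $3|S|$. Under a stage, both counts are therefore at most $e^{C_0|S|}$ for an absolute constant $C_0$. Summing outward from a fixed middle set $S_n$ gives
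$$
\sum_{\text{paths through }S_n}\exp\Big(-2C_0\sum_j|S_j|\Big)\le1 .
$$
Take $T=2C_0+2/\delta'$, and let $n$ be the least integer with $2^{n-1}\ge\log p$. By (8), the sum (7) is at most
$$
\sum_{S\ne\emptyset}\big(p^{-2|S|}+e^{-2p}\big)\le e^{1/p}-1+2^pe^{-2p}.
$$
This tends to zero, and the elapsed time is $O(\log\log p)$. ∎

## 8. A Lower Bound for Schedules: Proof of Theorem 6

Here constants depend only on $\alpha$ and $d$, and norms and inner products refer to the uniform distribution. Define $\mathcal N\chi_S=|S|\chi_S$.

Node $i$ flips at rate $(1-x_ig_i)/2$. For a balanced generator, the identity $E[L(f^2)]=0$ gives $-\langle f,Lf\rangle=\sum_iE[(1-x_ig_i)(\partial_if)^2]$. Hence
$$
(1-\alpha)\langle f,\mathcal Nf\rangle\le-\langle f,Lf\rangle\le2\langle f,\mathcal Nf\rangle. \tag{9}
$$

**Lemma 10.** *There is a constant $\beta\in(0,1/2]$ such that $\langle f,e^{\beta\mathcal N}Le^{-\beta\mathcal N}f\rangle\le0$ for all real $f$ and every generator $L$ of the schedule.*

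*Proof.* Put $L_i=(g_i-x_i)\partial_i$ and $a_{i,S}=E[L_i\chi_S]$. This number vanishes unless $i\in S\subseteq\Lambda_i$. Balance gives $\sum_ia_{i,S}=0$. Therefore $L=\sum_i\tilde L_i$, where
$$
\tilde L_i=L_i-\sum_{S\subseteq\Lambda_i}a_{i,S}\prod_{j\in S}\partial_j .
$$
The operator $\tilde L_i$ acts only on the coordinates in $\Lambda_i$. Its matrix on their characters has bounded entries, and its row and column indexed by $\emptyset$ vanish. Conjugation by $e^{\beta\mathcal N}$ multiplies each entry by $1+O(\beta)$.

Let $\Pi_i$ project onto the characters whose sets meet $\Lambda_i$. A set $S$ meets at most $d|S|$ of the sets $\Lambda_i$, so
$$
\big|\langle f,(e^{\beta\mathcal N}Le^{-\beta\mathcal N}-L)f\rangle\big|\le C\beta\sum_i\|\Pi_if\|^2\le C\beta d\,\langle f,\mathcal Nf\rangle .
$$
Choose $\beta$ with $C\beta d\le1-\alpha$ and apply (9). ∎

Fix $t\le(\beta/4)\log\log p$ and a node $i$. Let $f_s(x)=E\big[[X_t]_i\mid X_{t-s}=x\big]$, so that $f_0=x_i$ and $df_s/ds=L(t-s)f_s$. This linear evolution is invertible, so $f_s\ne0$. Lemma 10 gives $\|e^{\beta\mathcal N}f_s\|\le e^\beta$.

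Put $y(s)=-\log\|f_s\|^2$. By (9) and Jensen's inequality,
$$
y'\le4\frac{\langle f_s,\mathcal Nf_s\rangle}{\|f_s\|^2}\le\frac2\beta\log\frac{\|e^{\beta\mathcal N}f_s\|^2}{\|f_s\|^2}\le4+\frac{2y}\beta .
$$
Since $y(0)=0$, we obtain $y(t)\le2\beta(e^{2t/\beta}-1)\le\sqrt{\log p}$. As $|f_t|\le1$, it follows that $E|f_t|\ge e^{-\sqrt{\log p}}$.

Summing over $i$, we find an initial state $x$ and signs $\sigma_i$ such that $F(z)=\sum_i\sigma_iz_i$ satisfies
$$
E_xF(X_t)\ge p\,e^{-\sqrt{\log p}} .
$$
Couple two copies that differ at one node, using common update times and uniform variables. The expected number of disagreements grows by a factor of at most $e^{dt}$. Thus the martingale $E[F(X_t)\mid X_s]$ has jumps of size at most $2e^{dt}$, which occur at rate at most $p$. Consequently
$$
\operatorname{Var}_xF(X_t)\le4pt\,e^{2dt}=p^{1+o(1)}.
$$
Under the uniform distribution, $F$ has mean zero and variance $p$. By Chebyshev's inequality, the distance to uniformity at time $t$ tends to one. ∎

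## 9. Conclusions

The $O(p\log p)$ bound for BAR random walks is tight for every network with noise bounded away from zero, and we identified the best possible leading constant. Uniform node selection and persistent noise do not by themselves force this order. Nonlinear rules reach $O(p)$ steps, and balanced schedules of bounded degree reach an optimal $\Theta(\log\log p)$ updates per node.

Our examples are specially designed. The walk in Theorem 4 has controller nodes of unbounded out-degree, and its stationary distribution is not explicit. We do not know whether a time-homogeneous walk of fixed degree and fixed strength $\alpha<1$ can mix in $o(p\log p)$ steps.

## Appendix A. Proof of Lemma 2

Let $Z_t=e^t(F(X_t)-a)$. By assumption its drift is nonpositive. Up to time $T$, its jumps have size at most $J=4e^T/m$ and occur at total rate at most $m$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the process
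$$
\exp\big(\lambda(Z_t-Z_0)-\lambda^2J^2mt\big)
$$
is a supermartingale whenever $0\le\lambda J\le1$. The value $\lambda=\eta/(2J^2mT)$ satisfies this condition. The maximal inequality gives
$$
\Pr\Big(\sup_{t\le T}(Z_t-Z_0)>\eta\Big)\le\exp\Big(-\frac{\eta^2}{4J^2mT}\Big)=e^{-c_T\eta^2m}.
$$
On the complementary event, dividing by $e^t$ proves the claim. ∎

## Appendix B. Proof of Lemma 8

Let each element of $\mathcal E$ make $D'=K+4$ independent uniform choices among $\lfloor m/2\rfloor$ keys. Fix a set $F$ of size $f$. The probability that at least $2f$ of its choices repeat an earlier one is at most $2^{D'f}(3D'f/m)^{2f}$. There are at most $(e\Delta m/f)^f$ such sets. The union bound over $1\le f\le\delta m$ is therefore at most $\sum_f(Cf/m)^f$, which is less than one for small $\delta$.

Fix an outcome that avoids all these events. Each repetition spoils at most two choices, so $F$ chooses at least $(D'-4)f=Kf$ keys exactly once.

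Finally, put $D=2D'\Delta$. Split every key that was chosen $j>D$ times into $\lceil j/D\rceil$ keys of degree at most $D$, and merge parallel links. This adds at most $m/2$ keys and does not decrease the number of keys chosen exactly once by any $F$. ∎
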